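\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem*{example}{Example}

\begin{document}

\begin{center}
{\LARGE Norms of extremal samples are minimax\\[1mm]
residual estimators when the bias dominates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
A residual estimator of the tail index $\gamma>0$ is a monotone function of
$k_n^{-1}\sum_{i=1}^{k_n} f(\log (X_{n+1-i,n}/X_{n-k_n,n}))$, where
$k_n\to\infty$ and $k_n/n\to0$. We allow both functions to depend on $n$, and
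$f$ to be any Borel function. The powers $f(y)=y^p$ give the norm estimators
studied by Kevei, Oluoch and Viharos, and $p=1$ gives the Hill estimator. We
consider a second order class on which the relative bias of the Hill estimator
can be as large as $a_n$, and assume that $\sqrt{k_n}\,a_n\to\infty$. If
$\gamma$ ranges over $(0,\infty)$, or over an interval whose endpoints have
ratio at least 4, then the smallest relative error that a residual estimator can
guarantee at a fixed confidence level above $1/2$ is asymptotic to $a_n/p_n^*$.
Here $p_n^*$ is explicit and of order $\log(\sqrt{k_n}\,a_n)$. The norm with
exponent $p_n^*$ attains this bound. For $a_n=k_n^{-\beta}$ the optimal
exponent lies beyond the Gaussian range exactly when $\beta<(1-\log 2)/2$.
\end{abstract}

\section{Introduction} \label{sect:intro}

Consider independent positive observations $X_1,\ldots,X_n$ from a distribution
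$F$ whose quantile function has the form
\begin{equation} \label{eq:quant}
Q(1-s)=s^{-\gamma}\ell(s), \quad 0<s<1,
\end{equation}
with $\gamma>0$ and $\ell$ slowly varying at 0. Write
$X_{1,n}\le\ldots\le X_{n,n}$ for the ordered sample. Throughout, $k=k_n$ are
integers with $k\to\infty$ and $k/n\to0$. Put
\[
Y_i=\log\frac{X_{n+1-i,n}}{X_{n-k,n}}, \quad
S_n(p)=\frac1k\sum_{i=1}^k Y_i^p, \quad
\widehat\gamma_p=\left(\frac{S_n(p)}{\Gamma(p+1)}\right)^{1/p}.
\]
Then $\widehat\gamma_1$ is the estimator of Hill \cite{Hill}. The statistic
$S_n(2)$ goes back to Dekkers et al.~\cite{Dekkers}, and a general fixed $p$ to
Gomes and Martins \cite{GM} and Segers \cite{Segers}. Segers introduced the
residual estimators, in which the power is replaced by a more general function.
In this paper a \emph{residual estimator} is any statistic
\begin{equation} \label{eq:residual}
\widetilde\gamma=g_n\left(\frac1k\sum_{i=1}^k f_n(Y_i)\right),
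\end{equation}
where $f_n:[0,\infty)\to\R$ is Borel and $g_n:\R\to[-\infty,\infty]$ is
monotone. Both functions are deterministic, and otherwise they are arbitrary.
Besides the norms $\widehat\gamma_p$, the class contains the mean of order $p$
estimators of Brilhante et al.~\cite{BGP} and the estimators that count the
$Y_i$ above a given level.

\smallskip

Kevei, Oluoch and Viharos \cite{KOV} proposed to let $p=p_n\to\infty$.
Following the work of Bogachev \cite{Bogachev} on norms of iid samples, they
proved for $p_n=\alpha^{-1}\log k$ weak consistency if $\alpha>1$ and a central
limit theorem if $\alpha>2$. The journal version of their paper adds stable
limits in the non-Gaussian range. In terms of variance a large $p$ is a poor
choice, as the Hill estimator is the best residual estimator in that sense
\cite[Theorem 5.1]{Segers}. Nevertheless, the simulations and the data analysis
in \cite{KOV} show that a larger $p$ suffers less when $k$ is taken too large.
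This raises two questions. How much can be gained by increasing $p$? Can some
other function $f_n$ gain more?

For fixed $p$ and a fixed second order regularly varying tail, the asymptotic
bias of $\widehat\gamma_p$ is known, and it contains a factor $1/p$; see
\cite{GM,Segers} and the recent account by Henriques-Rodrigues et
al.~\cite{HCG}. These expansions do not tell how far $p$ can be increased. The
minimax lower bounds of Hall and Welsh \cite{HW}, Drees \cite{Drees} and Novak
\cite{Novak} apply to all estimators, including those that discard the lower
order statistics. Therefore they do not measure the cost of a too large $k$. We
are not aware of an earlier lower bound for residual estimators when the bias
dominates.

\smallskip

We answer both questions for the worst case relative error over a uniform
version of the second order class in \cite{KOV}, at a fixed confidence level
above $1/2$. Let $a_n$ be the second order bound at the level $k/n$, and assume
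that $\sqrt k\,a_n\to\infty$. In Section \ref{sect:norms} we show that the error
of $\widehat\gamma_p$ is asymptotic to $a_n/p$ for $1\le p\le p_n^*$, where
$p_n^*$ is an explicit sequence of order $\log(\sqrt k\,a_n)$. Exceeding $p_n^*$
by a fixed percentage spoils the rate $a_n/p_n^*$. The main result, Theorem
\ref{thm:lower} in Section \ref{sect:lower}, states that no residual estimator
has asymptotically smaller error than $a_n/p_n^*$, provided that the endpoints
of the range of $\gamma$ have ratio at least 4. For shorter intervals we obtain
the same rate, but we do not determine the constant. Section
\ref{sect:assumptions} shows that the restrictions matter. In particular, under
a power type second order bound a ratio of two norms beats every residual
estimator. The longer proofs are postponed to Section \ref{sect:proofs}.

\section{Risk of the norms} \label{sect:norms}

Fix a nondegenerate interval $I\subset(0,\infty)$, and a nondecreasing function
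$a:(0,1)\to(0,\infty)$ which is regularly varying at 0, with $a(0+)=0$. Let
$\cF$ consist of the distributions \eqref{eq:quant} for which $\gamma\in I$ and
\begin{equation} \label{eq:class}
\sup_{0<u\le1}\left|\log\frac{\ell(uv)}{\ell(v)}\right|\le\gamma\,a(v),
\quad 0<v<1.
\end{equation}
This is a uniform version of conditions (6) and (7) in \cite{KOV}. If $a(v)$ is
a multiple of $v^\delta$, $\delta>0$, it is a condition of Hall's type,
$\ell(s)=c+O(s^\delta)$. The factor $\gamma$ makes \eqref{eq:class} invariant
under the transformations $X\mapsto X^c$, $c>0$.

Fix a confidence level $q\in(1/2,1)$. The \emph{risk} of an estimator
$\widetilde\gamma$ is the relative error that it guarantees at this level,
\[
R_n(\widetilde\gamma)=\inf\left\{r>0:\ \inf_{F\in\cF}
\p_F\left(\left|\frac{\widetilde\gamma}{\gamma}-1\right|\le r\right)\ge q\right\}.
\]
We write $L=\log k$ and $a_n=a(k/n)$. Our main interest is the case when the
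bias dominates, that is
\begin{equation} \label{eq:bias}
\sqrt k\,a_n\to\infty.
\end{equation}
Then $a_n=k^{-\beta_n}$ with $0<\beta_n<1/2$ for large $n$. Introduce the
function
\[
H(\alpha)=
\begin{cases}
\alpha-1-\log\alpha, & 1\le\alpha\le2,\\
\alpha/2-\log2, & \alpha\ge2.
\end{cases}
\]
Its branches correspond to the stable and to the Gaussian regime of power sums
in \cite{Bogachev}. The ratio $H(\alpha)/\alpha$ is continuous, and it increases
strictly from 0 to $1/2$. Let $\alpha(\beta)$, $0\le\beta<1/2$, be its inverse,
and define
\[
\alpha_n=\alpha(\beta_n), \quad p_n^*=\frac{\log k}{\alpha_n}.
\]
The value $\alpha=2$ belongs to $\beta_0=(1-\log2)/2=0.153\ldots$, and
\[
p_n^*=\frac{\log(\sqrt k\,a_n)}{\log2} \quad\text{if } \beta_n\ge\beta_0.
\]

\begin{lemma} \label{lemma:pstar}
Assume \eqref{eq:bias}. For large $n$
\begin{equation} \label{eq:pstar}
a_n\max_{1\le x\le2}x^{-p_n^*}k^{1-1/x}=1,
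\end{equation}
and $\log(\sqrt k\,a_n)/\log2\le p_n^*\le2\log(\sqrt k\,a_n)<L$. In particular,
$p_n^*\to\infty$.
\end{lemma}

\begin{proof}
Differentiation shows that
$H(\alpha)=\max_{1\le x\le2}\{\alpha(1-1/x)-\log x\}$. Since
$p_n^*H(\alpha_n)=\log(1/a_n)$, this gives \eqref{eq:pstar}. The lower bound for
$p_n^*$ is the case $x=2$, and the upper bound follows from
$H(\alpha)\le(\alpha-1)/2$.
\end{proof}

\begin{theorem} \label{thm:norms}
Assume \eqref{eq:bias}.
\begin{itemize}
\item[(i)] If $1\le p_n\le p_n^*$, then $R_n(\widehat\gamma_{p_n})\sim a_n/p_n$.
\item[(ii)] If $\liminf_{n\to\infty}p_n/p_n^*>1$, then
$R_n(\widehat\gamma_{p_n})\,p_n^*/a_n\to\infty$.
\end{itemize}
\end{theorem}

Thus the Hill estimator has risk asymptotic to $a_n$, and every fixed $p\ge1$
has a risk of the same order. A growing exponent improves the rate.

\section{The lower bound} \label{sect:lower}

Let $\cR_n$ be the infimum of $R_n(\widetilde\gamma)$ over all residual
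estimators \eqref{eq:residual}, and put $\rho=\sup I/\inf I\in(1,\infty]$.

\begin{theorem} \label{thm:lower}
Assume \eqref{eq:bias}. Then
\begin{equation} \label{eq:lower}
\liminf_{n\to\infty}\frac{p_n^*}{a_n}\,\cR_n\ge
\min\left\{1,\frac{\log\rho}{\log4}\right\}.
\end{equation}
Consequently, if $\rho\ge4$, in particular if $I=(0,\infty)$, then
\[
\cR_n\sim R_n(\widehat\gamma_{p_n^*})\sim\frac{a_n}{p_n^*},
\]
and a sequence $p_n\ge1$ satisfies $R_n(\widehat\gamma_{p_n})\sim\cR_n$ only if
$p_n\sim p_n^*$.
\end{theorem}

The second part follows from \eqref{eq:lower} and Theorem \ref{thm:norms}. If
$\rho\ge4$ and $\beta_n\to\beta\in[0,1/2)$, it reads
\[
\cR_n\sim\alpha(\beta)\,\frac{a_n}{\log k}.
\]
For $\beta>\beta_0$ the constant is $\alpha(\beta)=\log4/(1-2\beta)>2$, so the
optimal exponent is in the range of the central limit theorem of \cite{KOV}.
For $\beta<\beta_0$ we have $\alpha(\beta)<2$, and an optimal exponent has to
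lie beyond that range.

The exponent $p_n^*$ depends on the function $a$, but the optimal rate does not
require its exact knowledge. Indeed, the choice $p_n=\alpha^{-1}\log k$ of
\cite{KOV} has risk asymptotic to $\alpha a_n/\log k$ for every $a$ such that
$\beta_n\le H(\alpha)/\alpha$. For $\rho\ge4$ this is asymptotically within a
factor $\alpha$ of $\cR_n$.

Next we give the rate without assuming \eqref{eq:bias}.

\begin{corollary} \label{cor:rate}
For every nondegenerate interval $I$
\[
\cR_n\asymp\frac1{\sqrt k}+\frac{a_n}{\log(2+\sqrt k\,a_n)}.
\]
\end{corollary}

\begin{proof}
Our results hold along subsequences, so we may assume that $\sqrt k\,a_n$ either
tends to infinity or is bounded. In the first case apply Lemma \ref{lemma:pstar}
and Theorems \ref{thm:norms} and \ref{thm:lower}. In the second case
$R_n(\widehat\gamma_1)=O(k^{-1/2})$ by \eqref{eq:sandwich} below. Conversely, if
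$\ell\equiv1$ then the $Y_i$ form an ordered exponential sample with mean
$\gamma$. Take two means in $I$ with ratio $1+3r$, where $r=ck^{-1/2}$. For
small $c>0$ the total variation distance of the two samples is less than $2q-1$,
so no function of the $Y_i$ has risk less than $r$.
\end{proof}

\begin{example}
We determine how far the accurate part of a Hill type plot can be extended. Let
$I=(0,\infty)$ and $a(v)=v^\delta$, $\delta>0$. Fix
$\kappa\in(2\delta/(2\delta+1),1)$, and prescribe the accuracy
$r_n=n^{-\delta(1-\kappa)}$. For $k=z_nn^\kappa$ with $z_n\ge1$ we have
$a_n=z_n^\delta r_n$, so the Hill estimator loses this accuracy at
$k\sim n^\kappa$. Put
\[
\bar p_n=\frac{\kappa\log n}{\alpha(\delta(1-\kappa)/\kappa)}.
\]
Then $p_n^*\sim\bar p_n$ if $\log z_n=o(\log n)$, and $p_n^*\le\log n$ always.
Fix $\varepsilon\in(0,1)$. By Theorem \ref{thm:norms}, the single exponent
$(1-\varepsilon/2)\bar p_n$ has risk less than $r_n$ for large $n$ whenever
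$1\le z_n^\delta\le(1-\varepsilon)\bar p_n$. By Theorem \ref{thm:lower}, every
residual estimator has risk greater than $r_n$ for large $n$ if
$z_n^\delta\ge(1+\varepsilon)\bar p_n$. Thus the norms stretch the range of
admissible $k$ by the factor $\bar p_n^{1/\delta}\asymp(\log n)^{1/\delta}$, and
no residual estimator stretches it further.
\end{example}

The idea behind Theorem \ref{thm:lower} is the following. Within $\cF$, a change
of $\ell$ near the threshold can multiply the whole tail of the $Y_i$ by about
$1\pm a_n$. A single sum cannot distinguish this from a change of $\gamma$. To
reach accuracy $a_n/p$, its location therefore has to vary at least as fast as
$\gamma^{\pm p}$. For $p>p_n^*$ such a fast variation forces fluctuations that
are too large at some other value of $\gamma$. The argument links a long chain
of parameter values. As $f_n$ need not be monotone or integrable, it also
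requires a truncation level that changes along the chain.

\section{The role of the assumptions} \label{sect:assumptions}

The monotonicity of $g_n$ is what makes \eqref{eq:residual} a real restriction.
Indeed, for $f_n(y)=(k+1)^{\lfloor My\rfloor}$ the digits of $\sum_if_n(Y_i)$ in
base $k+1$ determine the sample $Y_1,\ldots,Y_k$ up to an error $1/M$.

It is also essential that only one sum is used. The ratio in the next statement
is the Lehmer mean estimator, studied for fixed $p$ by Penalva et
al.~\cite{Penalva}.

\begin{proposition} \label{prop:two}
Assume \eqref{eq:bias}, and let $a(v)$ be a multiple of $v^\delta$, $\delta>0$.
For $p=\log(\sqrt k\,a_n)/\log(2+2\delta)$
\[
R_n\left(\frac{S_n(p+1)}{(p+1)S_n(p)}\right)
=O\left(a_n(\sqrt k\,a_n)^{-\theta}\right)=o(\cR_n), \quad
\theta=\frac{\log(1+\delta)}{\log(2+2\delta)}.
\]
\end{proposition}

Finally, the exact constant needs some condition on the length of $I$.

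\begin{proposition} \label{prop:short}
Assume \eqref{eq:bias}, $\beta_n\ge\beta_0$ and $\rho<\infty$. Then
\[
\limsup_{n\to\infty}\frac{p_n^*}{a_n}\,\cR_n\le\frac{\rho}{\log4}.
\]
Hence for $\rho<\log4$ the norms with $p_n\ge1$ are not asymptotically minimax.
\end{proposition}

We do not know the least $\rho$ for which the norms are asymptotically minimax.

\section{Proofs} \label{sect:proofs}

Below $C$ and $c$ are positive constants, which may change from line to line.
They do not depend on $n$, on $F$, or on the estimator. All statements are meant
for large $n$. We assume \eqref{eq:bias}, except in the representation
\eqref{eq:repr}--\eqref{eq:sandwich}, which always holds.

\subsection{Preliminaries}

Let $U_{1,n}\le\ldots\le U_{n,n}$ be uniform order statistics. We may take
$X_{n+1-i,n}=Q(1-U_{i,n})$. The variables $E_i=\log(U_{k+1,n}/U_{i,n})$,
$i\le k$, form an ordered standard exponential sample, independent of
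$U_{k+1,n}$. All our statistics are symmetric, so we treat the $E_i$ as iid.
With $v=U_{k+1,n}$,
\begin{equation} \label{eq:repr}
\frac{Y_i}{\gamma}=E_i+\xi(E_i), \quad
\xi(y)=\frac1\gamma\log\frac{\ell(ve^{-y})}{\ell(v)}.
\end{equation}
Recall that $nU_{k+1,n}/k=1+O_\p(k^{-1/2})$. Fix $\varepsilon\in(0,1)$, and put
$a'=(1+\varepsilon)a_n$. The event $\{a(U_{k+1,n})\le a'\}$ does not depend on
$F$, and its probability tends to 1. On this event, for every $F\in\cF$,
\begin{equation} \label{eq:sandwich}
(E_i-a')_+\le\frac{Y_i}{\gamma}\le E_i+a', \quad i=1,\ldots,k.
\end{equation}

The transformation $X\mapsto X^c$ changes $I$ to $cI$, and the induced
transformation of the estimators preserves the risk, the class
\eqref{eq:residual} and the norms. So we may rescale $I$ freely.

We use the concentration inequality of Esseen \cite{Esseen}, see also
\cite[Section 2.4]{Petrov}. There is an absolute constant $C$ such that for iid
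real random variables $Z_1,\ldots,Z_k$, $k\ge2$, and $s>0$
\begin{equation} \label{eq:esseen}
\sup_{x\in\R}\p\left(x\le\sum_{i=1}^kZ_i\le x+s\right)\le
C\left(k\,\E\min\left\{\frac{(Z_1-Z_2)^2}{s^2},1\right\}\right)^{-1/2}.
\end{equation}

Next we construct the least favourable distributions. Fix $\eta\in(0,1/4)$ and a
Lipschitz probability density $\psi$ on $\R$, supported in $[0,\eta/2]$. Let
$\nu$ be the corresponding measure. The constants may depend on $\eta$ and
$\psi$. If $\delta\ge0$ is the index of regular variation of $a$, then
\begin{equation} \label{eq:b}
b=b_n:=e^{-2\eta}a(e^{-2\eta}k/n)\sim e^{-2\eta(1+\delta)}a_n.
\end{equation}
For $|u|\le\log2$ and $|w|\le b$ put $\gamma=e^u$ and
\[
\varphi_{u,w}(y)=(1+w)\gamma^{-1}e^{-y/\gamma}-w\psi(y), \quad y\in\R.
\]
This function is positive, and its restriction to $(0,\infty)$ is the density of
a probability measure $P_{u,w}$. We write $P_u=P_{u,0}$ for the exponential law
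with mean $e^u$, and $Pf=\int f\,\dd P$. Note that
\begin{equation} \label{eq:mixture}
P_{u,w}=\nu+(1+w)(P_u-\nu).
\end{equation}

\begin{lemma} \label{lemma:family}
There are distributions $F_{u,w}$, depending on $n$, with tail index $e^u$ and
satisfying \eqref{eq:class}, with the following property. Under $F_{u,w}$, the
total variation distance between the law of $(Y_1,\ldots,Y_k)$ and that of an
ordered iid sample from $P_{u,w}$ tends to 0, uniformly in $|u|\le\log2$ and
$|w|\le b$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{u,w}$ and $V(y)=\int_y^\infty\varphi$. Then $V$ decreases
continuously from $\infty$ to 0, and $V(0)=1$. Define $F_{u,w}$ by
$\p(\log X>y)=\min\{1,kV(y)/n\}$. If $s=kV(y)/n<1$, then $Q(1-s)=e^y$, and
\[
\frac1\gamma\log\ell(s)=\log\frac kn
+\log\left(1+w-we^{y/\gamma}\nu((y,\infty))\right).
\]
Here $0\le e^{y/\gamma}\nu((y,\infty))\le e^\eta$. So the total oscillation of
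the right-hand side is at most $(1+o(1))e^\eta b\le a(e^{-2\eta}k/n)$. Moreover,
it is constant for $y\ge\eta/2$, and $V(\eta/2)\ge(1-b)e^{-\eta}\ge e^{-2\eta}$.
Thus $\ell$ is constant on $(0,e^{-2\eta}k/n]$. As $a$ is nondecreasing,
\eqref{eq:class} follows.

Given $\tau=\log X_{n-k,n}$, the $Y_i$ form an ordered iid sample with density
$\varphi(y+\tau)/V(\tau)$, $y>0$. The function $\log\varphi(y)+y/\gamma$ is
Lipschitz on $\R$ with constant $Cb$. Therefore
\[
y\mapsto\log\frac{\varphi(y+\tau)}{V(\tau)\varphi(y)}
\]
is within $Cb|\tau|$ of a constant. It is the logarithm of a ratio of two
probability densities on $(0,\infty)$, so it is bounded by $2Cb|\tau|$. For
$|\tau|\le1$ the Kullback--Leibler divergence of these densities is then at most
$Cb^2\tau^2$. By Pinsker's inequality, the distance of their $k$-fold products
is at most $C\sqrt k\,b|\tau|$. Finally, $V(\tau)=nU_{k+1,n}/k$ and
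$\varphi\ge c$ on $[-1,1]$. Hence $\sqrt k\,\tau=O_\p(1)$ uniformly in $u$ and
$w$, and $b\to0$ completes the proof.
\end{proof}

\subsection{Risk of the norms}

\begin{lemma} \label{lemma:noise}
Let $Z,Z_1,\ldots,Z_k$ be iid and nonnegative, with a law whose restriction to
$(0,\infty)$ has a density bounded by $Ce^{-y}$. Then, uniformly in such laws and
in $1\le p\le p_n^*$,
\[
\frac1{\Gamma(p+1)}\,\E\left|\frac1k\sum_{i=1}^kZ_i^p-\E Z^p\right|=o(a_n).
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $A$, and let $\alpha=L/p\ge\alpha_n>1$. By the
monotonicity of $H(\alpha)/\alpha$ we have $e^{-pH(\alpha)}\le a_n$.

If $\alpha\ge2$, then by Stirling's formula
\[
A\le C\frac{\Gamma(2p+1)^{1/2}}{\sqrt k\,\Gamma(p+1)}
\le Cp^{-1/4}\frac{2^p}{\sqrt k}=Cp^{-1/4}e^{-pH(\alpha)}.
\]
For any fixed $p_0$ this is at most $Cp_0^{-1/4}a_n$ if $p\ge p_0$, and it is
$o(a_n)$ by \eqref{eq:bias} if $p\le p_0$.

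If $\alpha<2$, we truncate at $L$. Since $2p>L$,
\[
\int_0^Ly^{2p}e^{-y}\dd y\le L^{2p-L}\Gamma(L+1)\le C\frac{L^{2p+1/2}}k,
\]
and from $(L+t)^p\le L^pe^{t/\alpha}$
\[
\int_L^\infty y^pe^{-y}\dd y\le\frac{L^p}k\,\frac\alpha{\alpha-1}.
\]
Bound the truncated part by its standard deviation, and the rest by twice its
mean. As $L^p/(k\Gamma(p+1))\le p^{-1/2}e^{-pH(\alpha)}$, we obtain
\[
A\le Ca_n\left(p^{-1/4}+\frac1{\sqrt p\,(\alpha-1)}\right).
\]
Here $p>L/2\to\infty$, and
$p(\alpha-1)^2\ge2pH(\alpha)\ge2\log(1/a_n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norms}.]
We assume that $1\in I$, and write $p=p_n$.

(i) We have $\E(E_1-a')_+^p=e^{-a'}\Gamma(p+1)$ and
$\E(E_1+a')^p\le e^{a'}\Gamma(p+1)$. By \eqref{eq:sandwich} and Lemma
\ref{lemma:noise}, uniformly in $F\in\cF$,
\[
\left|\frac{S_n(p)}{\gamma^p\Gamma(p+1)}-1\right|\le(1+\varepsilon+o_\p(1))a_n.
\]
Taking the $p$th root and letting $\varepsilon\downarrow0$ gives
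$R_n(\widehat\gamma_p)\le(1+o(1))a_n/p$.

For the converse, let $Z$ have the law $P_{0,-b}$. Then
\[
\E Z^p\le(1-b)\Gamma(p+1)+b\eta^p\le(1-(1-\eta)b)\,\Gamma(p+1).
\]
By Lemmas \ref{lemma:family} and \ref{lemma:noise}, under $F_{0,-b}$ we have
$\widehat\gamma_p\le1-(1-2\eta)b/p$ with probability tending to 1. Now use
\eqref{eq:b} and let $\eta\downarrow0$.

(ii) Take $\gamma=1$ and $\ell\equiv1$, so that $kS_n(p)=\sum_iE_i^p$. If the
statement fails, then along a subsequence
$\p(|\widehat\gamma_p-1|\le r)\ge q$ with $r=Ca_n/p_n^*$, and
$L/p\to\alpha\in[0,\infty]$. Note that $p\to\infty$.

First let $\alpha<1$, and put $L'=L+\log L<p$. With probability tending to 1 no
$E_i$ exceeds $L'$, and
$\int_0^{L'}y^pe^{-y}\dd y\le(L')^{p+1}e^{-L'}\le2(L')^p/k$. Hence
$S_n(p)=O_\p((L')^p/k)$. As $\Gamma(p+1)\ge(p/e)^p$, this gives
$\widehat\gamma_p\le\alpha e^{1-\alpha}+o_\p(1)$, where $\alpha e^{1-\alpha}<1$.
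This is a contradiction.

Now let $\alpha\ge1$. Then $\liminf\alpha_n>1$, so $a_n\le k^{-c}$ and
$pr\to0$. With probability at least $q$ the sum $\sum_iE_i^p$ lies in a fixed
interval of length $s=3prk\Gamma(p+1)$. Put $y=\min\{2p,L-\log L\}$. Restricting
the expectation in \eqref{eq:esseen} to $\{E_1>y,\,E_2<1\}$, we obtain
\[
ke^{-y}\min\{y^{2p}/s^2,1\}\le C.
\]
Since $ke^{-y}\ge L\to\infty$, it follows that $s\ge cy^p(ke^{-y})^{1/2}$. By
Stirling's formula and $r\le Ca_n$,
\begin{equation} \label{eq:overshoot}
p^{3/2}a_n\ge c\left(\frac{ey}p\right)^pe^{-y/2}k^{-1/2}.
\end{equation}
If $\alpha>2$, then $y=2p$. By \eqref{eq:pstar} we have
$\sqrt k\,a_n\le2^{p_n^*}$, so \eqref{eq:overshoot} gives
$2^{p-p_n^*}\le Cp^{3/2}$, which is impossible. If $\alpha\le2$, then $y\sim L$,
and taking logarithms in \eqref{eq:overshoot} gives
$\limsup\beta_n\le H(\alpha)/\alpha$. This contradicts $\liminf\alpha_n>\alpha$.
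\end{proof}

\subsection{The lower bound}

We need the following consequence of the Neyman--Pearson lemma.

\begin{lemma} \label{lemma:NP}
If $u\le u'$ and $x=e^{u'-u}$, then $P_{u'}(A)\le P_u(A)^{1/x}$ for every Borel
set $A$.
\end{lemma}

\begin{proof}
The map $y\mapsto\exp(-ye^{-u'})$ takes $P_{u'}$ to the uniform law on $(0,1)$,
and $P_u$ to the law with the nondecreasing density $xt^{x-1}$. The latter gives
mass at least $\mu^x$ to any set of Lebesgue measure $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}.]
Fix $1<\lambda<\min\{2,\sqrt\rho\}$ and $K>\log2/\log\lambda$, so that $K>1$.
After rescaling, $[1/\lambda,\lambda]\subset I$. It is enough to show that
$\liminf p_n^*\cR_n/a_n\ge1/K$. Suppose that this fails. Then there are $K'>K$
and residual estimators, given by $f=f_n$ and $g=g_n$, whose risk is less than
\[
r=\frac{a_n}{K'p_n^*}
\]
along a subsequence. We work along this subsequence. Choose $\eta$ in
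\eqref{eq:b} so small that $K'e^{-2\eta(1+\delta)}>K$, and define $d$ and $p$ by
\[
e^d=\frac{1+r}{1-r}, \quad e^{pd}=\frac{1+b}{1-b}.
\]
Then $p\sim b/r$. Hence $Kp_n^*\le p\le CL$, $p\to\infty$ and $pd\le Ca_n$.

\medskip\noindent
\emph{Step 1. Two numerical estimates.}
Put $\Theta=\max_{1\le x\le\lambda}x^{-p}k^{1-1/x}\ge1$. We claim that
\begin{equation} \label{eq:numerical}
a_n\sqrt k\,\lambda^{-p}\to0 \quad\text{and}\quad dL\Theta\to0.
\end{equation}
By \eqref{eq:pstar}, the first quantity is at most
$(2\lambda^{-K})^{p_n^*}\to0$. If $L\ge2p$, then the maximum in $\Theta$ is
attained at $x=\lambda$, and since $\lambda<2$
\[
dL\Theta\le C\left(a_n\sqrt k\,\lambda^{-p}\right)Lk^{1/2-1/\lambda}\to0.
\]
If $L<2p$, then $dL\le Ca_n$. With $z=p\log x$, by \eqref{eq:pstar} and by
$k^{1-1/x}\le x^L\le x^{2p}$,
\[
a_nx^{-p}k^{1-1/x}\le\min\left\{e^{-(1-1/K)z},\,a_ne^z\right\}.
\]
The right-hand side tends to 0 uniformly in $z\ge0$, which proves
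\eqref{eq:numerical}. In particular, $dL\to0$.

\medskip\noindent
\emph{Step 2. Normalization and coupling.}
Changing the sign of $f$ and adding a constant to it, with the corresponding
changes in $g$, we may assume that $g$ is nondecreasing and that
\begin{equation} \label{eq:median}
\nu(f\le0)\ge\frac12, \quad \nu(f\ge0)\ge\frac12.
\end{equation}
From now on $|u|\le\log\lambda$ and $|w|\le b$. Let $T=\sum_{i=1}^kf(Z_i)$, where
the $Z_i$ are iid with law $P_{u,w}$. We redefine $f$ to be 0 on $(4L,\infty)$.
This changes $T$ with probability at most $2/k$. By Lemma \ref{lemma:family},
uniformly in $u$ and $w$,
\[
\p\left(e^u(1-r)<g(T/k)<e^u(1+r)\right)\ge q-o(1).
\]
Let $T'$ be the sum belonging to a second admissible pair $(u+d,w')$. We have
$e^u(1+r)=e^{u+d}(1-r)$. The set $\{t:g(t/k)<e^u(1+r)\}$ is a lower half-line,
which contains $T$ with probability at least $q-o(1)$, and misses $T'$ with
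probability at least $q-o(1)$. Let $\zeta\in\R$ be its endpoint, and put
$q_0=q-1/2>0$. Then for every coupling of $T$ and $T'$
\begin{equation} \label{eq:separation}
\p(T\le\zeta\le T',\ T\ne T')\ge q_0.
\end{equation}

We have $\psi\le C\varphi_{u,w}$ and $\varphi_{u,w}=(1+O(b))\varphi_{u,0}$.
Furthermore, $|\partial_u\log\varphi_{u,0}(y)|\le1+8L$ for $0<y\le4L$. Therefore,
on $(0,4L]$,
\begin{equation} \label{eq:compare}
\begin{split}
&\varphi_{u',w'}\le C\varphi_{u,w} \quad\text{if } |u'-u|\le1/L,\\
&|\varphi_{u+d,w'}-\varphi_{u,w}|\le\Delta\,\varphi_{u,w}, \quad
\Delta=C(dL+b)\to0.
\end{split}
\end{equation}
We couple $T$ and $T'$ through iid pairs $(Z_i,Z_i')$, each a maximal coupling
of $P_{u,w}$ and $P_{u+d,w'}$. If $\phi\ge0$ vanishes wherever $f$ does, then
\begin{equation} \label{eq:coupling}
\E\left[(\phi(Z_1)+\phi(Z_1'))\mathbf 1(Z_1\ne Z_1')\right]
=\int_0^\infty\phi\,|\varphi_{u+d,w'}-\varphi_{u,w}|\le\Delta\,P_{u,w}\phi.
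\end{equation}

\medskip\noindent
\emph{Step 3. Truncation levels and a local inequality.}
Put
\[
N=\left\lfloor\frac1{dL}\right\rfloor\to\infty, \quad \omega=Nd, \quad
t_j=j\omega, \quad m=\left\lfloor\frac{\log\lambda}\omega\right\rfloor.
\]
Then $\omega\le1/L$, $\omega L\to1$ and $p\omega\le C$. For $s>0$ let
$f^{(s)}=\max\{-s,\min\{f,s\}\}$, and
\[
D_{u,w}(s)=kP_{u,w}\min\{f^2/s^2,1\}, \quad \Phi(u,s)=k(P_u-\nu)f^{(s)}.
\]
Let $B\ge1$ be a constant, to be chosen below, and let $-m\le j<m$. If
$kP_{t_j}(f\ne0)\le B$, then \eqref{eq:coupling}, with $u=t_j$ and $w=w'=0$,
gives $\p(T\ne T')\le\Delta B\to0$. This contradicts \eqref{eq:separation}. So the
continuous function $D_{t_j,0}$ exceeds $B$ near 0. It tends to 0 at infinity,
hence there is an $s_j>0$ such that
\begin{equation} \label{eq:sj}
D_{t_j,0}(s_j)=B.
\end{equation}
We show that, for a suitable $B$,
\begin{equation} \label{eq:local}
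(1+w')\Phi(u+d,s_j)-(1+w)\Phi(u,s_j)\ge s_j
\end{equation}
whenever $t_j\le u\le t_{j+1}-d$ and $|w|,|w'|\le b$.

Write $s=s_j$ and $D=D_{u,w}(s)$, and let $M$ be the left-hand side of
\eqref{eq:local}. By \eqref{eq:compare}, $B/C\le D\le CB$, where $C$ does not
depend on $B$. By \eqref{eq:median} and $\psi\le C\varphi_{u,w}$, both
$\{f\le0\}$ and $\{f\ge0\}$ have $P_{u,w}$-probability at least $c$. Thus, given
$Z_1$, we have $|f(Z_1)-f(Z_2)|\ge|f(Z_1)|$ with probability at least $c$.
Inequality \eqref{eq:esseen} now yields
\[
\p(\zeta-2s\le T\le\zeta)\le CD^{-1/2}\le CB^{-1/2}.
\]
Fix $B$ so large that this is less than $q_0/2$. From now on the constants may
depend on $B$.

By \eqref{eq:mixture}, $M$ is the mean of
$\sum_i(f^{(s)}(Z_i')-f^{(s)}(Z_i))$. By \eqref{eq:coupling} with
$\phi=(f^{(s)})^2$, the variance of this sum is at most $2\Delta Ds^2$. By
\eqref{eq:coupling} with $\phi=\mathbf 1(|f|>s)$, it differs from $T'-T$ with
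probability at most $\Delta D$. So Chebyshev's inequality gives
\[
\p(T'-T>M+s)\le3\Delta D\to0.
\]
If $M<s$, then this and \eqref{eq:separation} imply
$\p(\zeta-2s\le T\le\zeta)\ge q_0-o(1)$, contrary to the choice of $B$. This
proves \eqref{eq:local}.

\medskip\noindent
\emph{Step 4. Summation along the chain.}
Let $\Psi(u,s)=e^{-p|u|}\Phi(u,s)$, and let $u$ be a multiple of $d$ in
$[t_j,t_{j+1}-d]$. If $u\ge0$, use \eqref{eq:local} with $w=b$, $w'=-b$, and
multiply it by $e^{-pu}/(1+b)$. If $u\le-d$, use it with $w=-b$, $w'=b$, and
multiply it by $e^{-p|u+d|}/(1+b)$. Since $(1-b)/(1+b)=e^{-pd}$, in both cases
\[
\Psi(u+d,s_j)-\Psi(u,s_j)\ge\frac12e^{-p|u|}s_j.
\]
Summing over the $N$ values of $u$ and using $p\omega\le C$,
\begin{equation} \label{eq:block}
\Psi(t_{j+1},s_j)-\Psi(t_j,s_j)\ge cNe^{-p|t_j|}s_j.
\end{equation}
It costs much less to change the truncation level. Indeed, for $-m<j<m$, by
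\eqref{eq:compare}, \eqref{eq:sj} and $\nu\le CP_{t_j}$,
\[
\begin{split}
|\Phi(t_j,s_{j-1})-\Phi(t_j,s_j)|
&\le C(s_{j-1}+s_j)\,kP_{t_j}(|f|>\min\{s_{j-1},s_j\})\\
&\le C(s_{j-1}+s_j).
\end{split}
\]
Put $W=\sum_{j=-m}^{m-1}e^{-p|t_j|}s_j\in(0,\infty)$. Adding up the inequalities
\eqref{eq:block}, we obtain
\begin{equation} \label{eq:chain}
cNW\le CW+e^{-pt_m}\left(|\Phi(t_{-m},s_{-m})|+|\Phi(t_m,s_{m-1})|\right).
\end{equation}

\medskip\noindent
\emph{Step 5. The two ends of the chain.}
Let $J$ minimize $s_j$ over $0\le j\le1/(p\omega)$. As $p\to\infty$, we have
$J<m$. There are at least $1/(p\omega)$ such indices, and each has weight at
least $1/e$ in $W$. Hence
\begin{equation} \label{eq:sJ}
s_J\le e\,p\omega W.
\end{equation}

At the left end we use that $P_{t_{-m}}+\nu\le CP_{t_J}$, and that
$|f^{(s)}|\le|f^{(s_J)}|+s\mathbf 1(|f|>s_J)$ for every $s>0$. By \eqref{eq:sj} and
the Cauchy--Schwarz inequality,
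\begin{equation} \label{eq:left}
|\Phi(t_{-m},s_{-m})|\le C\left(\sqrt k\,s_J+s_{-m}\right).
\end{equation}

At the right end, with $G(z)=P_{t_m}(|f|>z)$,
\[
|\Phi(t_m,s_{m-1})|\le Ck\int_0^{s_{m-1}}G(z)\,\dd z.
\]
For $0\le j<m$ put $x_j=e^{t_m-t_j}\in[1,\lambda]$. By Lemma \ref{lemma:NP} and
\eqref{eq:sj},
\[
\begin{split}
G(z)&\le\min\left\{1,\frac{Bs_J^2}{kz^2}\right\}^{1/\lambda}
\quad\text{for } 0<z\le s_J,\\
G(z)&\le Bk^{-1/x_j} \quad\text{for } z\ge s_j.
\end{split}
\]
Since $\lambda<2$, the integral of the first bound is at most $Cs_J/\sqrt k$. The
interval $(0,s_{m-1}]$ is covered by $(0,s_J]$ and the intervals
$(s_{j-1},s_j]$, $J<j<m$, some of which may be empty. Therefore
\begin{equation} \label{eq:right}
|\Phi(t_m,s_{m-1})|\le C\sqrt k\,s_J+C\sum_{J<j<m}s_jk^{1-1/x_{j-1}}.
\end{equation}

We have $e^{-pt_m}s_{-m}\le W$ and $e^{-pt_m}\le C\lambda^{-p}$. For $J<j<m$ we
also have $e^{-pt_m}\le Ce^{-pt_j}x_{j-1}^{-p}$, so $e^{-pt_m}$ times the sum in
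\eqref{eq:right} is at most $C\Theta W$. Substitute
\eqref{eq:sJ}--\eqref{eq:right} into \eqref{eq:chain}, and divide by $W$. This
gives
\[
N\le C\left(\Theta+p\omega\sqrt k\,\lambda^{-p}\right).
\]
Finally, multiply by $dL$. Since $NdL\to1$, $\omega L\le1$ and $pd\le Ca_n$, we
arrive at
\[
1\le C\left(dL\Theta+a_n\sqrt k\,\lambda^{-p}\right),
\]
which contradicts \eqref{eq:numerical}.
\end{proof}

\subsection{The role of the assumptions}

\begin{proof}[Proof of Proposition \ref{prop:two}.]
Condition on $U_{k+1,n}=v$, where $a(v)\le a'$. For the function $\xi$ in
\eqref{eq:repr}, condition \eqref{eq:class} gives
$|\xi(y')-\xi(y)|\le a'e^{-\delta y}$ for $y'\ge y\ge0$. Hence $\xi$ has a limit
$\xi_\infty$ at infinity, $|\xi_\infty|\le a'$, and
$|\xi(y)-\xi_\infty|\le a'e^{-\delta y}$.

Let $Z=E_1+\xi(E_1)\ge0$, and for $z>0$ put $\epsilon_z=a'e^{-\delta(z-a')}$. On
the event $\{E_1\ge z-a'\}$, which contains $\{Z>z\}$, we have
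$|\xi(E_1)-\xi_\infty|\le\epsilon_z$. Thus
\[
\{E_1>z-\xi_\infty+\epsilon_z\}\subset\{Z>z\}\subset
\{E_1>z-\xi_\infty-\epsilon_z\}.
\]
As $z-\xi_\infty+\epsilon_z\ge0$, it follows that
$\p(Z>z)=e^{\xi_\infty-z}(1+O(a_ne^{-\delta z}))$ uniformly in $z>0$. Integrating,
uniformly in $t\ge1$,
\[
\E Z^t=e^{\xi_\infty}\Gamma(t+1)\left(1+O(a_n(1+\delta)^{-t})\right).
\]
In particular, $\E Z^{2t}\le C4^t\Gamma(t+1)^2$. By Chebyshev's inequality, for
$t=p$ and $t=p+1$, uniformly in $F\in\cF$,
\[
\frac{S_n(t)}{\gamma^t\Gamma(t+1)}
=e^{\xi_\infty}\left(1+O_\p\left(a_n(1+\delta)^{-p}+2^pk^{-1/2}\right)\right).
\]
The factor $e^{\xi_\infty}$ cancels in the ratio. By the choice of $p$ both error
terms equal $a_n(\sqrt k\,a_n)^{-\theta}$, and this is $o(\cR_n)$ by Corollary
\ref{cor:rate}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:short}.]
Fix $\vartheta\in(0,1)$, and put
\[
y_n=\vartheta\,(\inf I)\log(ka_n^2)=\vartheta\,(\inf I)\,p_n^*\log4.
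\]
Let $\pi_n$ be the proportion of the $Y_i$ that exceed $y_n$. Then
$\widetilde\gamma=y_n/\log(1/\pi_n)$ is a residual estimator. On the event in
\eqref{eq:sandwich}, $k\pi_n$ lies between two binomial variables with means
$ke^{-y_n/\gamma\pm a'}$. Their relative standard deviations are at most
$C(ka_n^2)^{\vartheta/2}k^{-1/2}=o(a_n)$. Hence, uniformly in $F\in\cF$,
\[
\left|\log\frac1{\pi_n}-\frac{y_n}\gamma\right|\le(1+\varepsilon+o_\p(1))a_n.
\]
It follows that
$R_n(\widetilde\gamma)\le(1+\varepsilon+o(1))\,a_n\,(\sup I)/y_n$. Letting
$\varepsilon\downarrow0$ and $\vartheta\uparrow1$ gives the bound. The last
statement follows by comparison with Theorem \ref{thm:norms}.
\end{proof}

\end{document}
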